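\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Law}{\mathcal L}
\newcommand{\Haus}{\mathcal H}
\newcommand{\OO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\rank}{rank}
\title{Conditioning Degenerate Diffusions without Density Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods that condition a diffusion by adding a feedback control assume ellipticity, a bracket condition, or absolute continuity of the conditional laws. We find the regularity of the coefficients at which all three can be dropped. Suppose that the coefficients satisfy a standard Lipschitz-type bound, are analytic (or quasianalytic) in the state, and are measurable in time. Then, for every Borel terminal condition, the conditioned process in $\R^n$ solves a closed-loop equation outside at most $n$ deterministic intermediate times, and regression on Brownian increments recovers the control. The main tool is a constant rank theorem for singular Malliavin matrices. The threshold is exact: every non-quasianalytic Denjoy--Carleman class contains a planar equation whose terminal value determines the entire Brownian path with probability close to one.
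\end{abstract}

\section{Introduction}

Guiding a generative model and fitting a discretely observed diffusion both require samples of a process given an observation of its final state \cite{Pid,BMS}. The usual method keeps the noise of the model and steers it with a feedback control. This paper asks when such a control exists.

Let $B$ be a $d$-dimensional Brownian motion, let $X$ solve the stochastic differential equation (SDE)
\begin{equation}\label{eq:s}
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad X_0=x_0\in\R^n,
\end{equation}
and let $Y=G(X_T)$ for a Borel map $G:\R^n\to\R^k$. We seek a function $u$ for which the closed-loop equation
\begin{equation}\label{eq:c}
d\widehat X_t=\bigl(b(t,\widehat X_t)+\sigma(t,\widehat X_t)u_t(\widehat X_t,y)\bigr)dt+\sigma(t,\widehat X_t)\,dW_t,\qquad \widehat X_0=x_0,
\end{equation}
with $W$ a Brownian motion, produces the law of $X$ given $Y=y$. For degenerate $\sigma$, Ayd\i n and Ba\c sar \cite{AB} obtain $u$ as the limit, as $\varepsilon\downarrow0$, of the regressions
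\begin{equation}\label{eq:tw}
u^\varepsilon_t:=\E\Bigl[\frac{B_{(t+\varepsilon)\wedge T}-B_t}{\varepsilon}\Bigm|X_t,Y\Bigr].
\end{equation}
They call this the degenerate Tweedie formula. Its proof assumes that, before time $T$, the conditioned law has a square-integrable density with respect to the original law.

That assumption concerns the unknown conditional law, and it already implies that a control exists. When the Malliavin matrix of $X_T$ is singular, it is hard to verify: the conditional law of $X_T$ given the past may live on a thin set that moves with the path. We show that for analytic coefficients no such assumption is needed, because absolute continuity can break down at no more than $n$ times, all deterministic. For $C^\infty$ coefficients, conditioning by control can fail on the whole time interval.

\section{Related Work and Contributions}

\subsection{Related Work}

Absolute continuity of the conditional laws of $Y$ is Jacod's condition \cite{Jac}. Its use to construct conditioned equations is developed in \cite{FI,Bau,AB}. The condition holds when there are transition densities, which is the setting of \cite{CD,BMS,Pid}. Behavior at the terminal time is a separate question. The bridge is a semimartingale on the closed interval for Brownian motion on complete manifolds \cite{Gun}. Li \cite{Li} proved the same for a class of diffusions on compact manifolds under a two-step strong H\"ormander condition, and expected it to hold much more generally.

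Without H\"ormander's condition, the standard method restricts the equation to a leaf of the foliation generated by its vector fields \cite{Nag,Sus,Bis}. Gradient bounds and densities on leaves are known when the brackets are finitely generated \cite{Kus03,CCDO}. Our Theorem~\ref{thm:joint} builds on this method. Our main result, Theorem~\ref{thm:main}, needs a different one, because with coefficients measurable in time $X_T$ need not fill a leaf (Subsection~\ref{sec:neural}).

The study of absolute continuity for analytic Wiener functionals goes back to Kusuoka \cite{Kus82}. For vectors in a finite sum of Wiener chaoses, the Malliavin determinant obeys a zero-one law, and it vanishes exactly when the vector lies on an algebraic hypersurface \cite{NNP}. Section~\ref{sec:rank} gives counterparts for solutions of SDEs and for every rank. We use the Gaussian rotation of Maurey and Pisier \cite{Pis}.

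On the negative side, conditioning on a Wiener integral can destroy the semimartingale property at an isolated time \cite{CMJ}, and smooth degenerate Kolmogorov equations can lose regularity \cite{HHJ}. Path-dependent drifts can prevent strong solvability \cite{Tsi} and can make the filtration non-Brownian \cite{DFST,Sch}. We use the last example in Subsection~\ref{sec:causal}.

\subsection{Contributions}

\begin{enumerate}
\item For spatially quasianalytic coefficients we determine exactly when Jacod's condition holds for $X_T$. We then solve the conditioning problem for every $G$, with no assumption on ranks, brackets or densities (Theorem~\ref{thm:main}).
\item If the coefficients are also quasianalytic in time, we show that the closed-loop equation has a unique strong solution, which is a semimartingale on $[0,T]$ (Theorem~\ref{thm:joint}).
\item We show that both results fail in every non-quasianalytic class (Theorems~\ref{thm:fail} and \ref{thm:causal}).
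\item We prove a constant rank theorem and a zero-one law for the Malliavin matrix of an SDE (Theorems~\ref{thm:rank} and \ref{thm:01}).
\end{enumerate}

\section{Notation}

We work on Wiener space $(\Omega,\PP)$. The augmented filtration of $B$ is $(\F_t)$, and $\G_t:=\F_t\vee\sigma(Y)$. We write $\Law$ for a law or a regular conditional law, and $\PP^y:=\PP(\,\cdot\mid Y=y)$. ``Almost every $y$'' refers to $\Law(Y)$. The $r$-dimensional Hausdorff measure on $\R^n$ is $\Haus^r$.

A \emph{weight} is a nondecreasing log-convex sequence $M=(M_j)_{j\ge0}$ with $M_0=1$ and $M_{j+1}\le C^{j+1}M_j$ for some $C$. The Denjoy--Carleman class $C^M$ consists of the smooth functions that satisfy, on each compact set and for some $C$,
\[
|\partial^\beta f|\le C^{|\beta|+1}\,|\beta|!\,M_{|\beta|}\qquad\text{for all }\beta .
\]
It is closed under products, differentiation and composition. It is \emph{quasianalytic} if its elements on a connected open set are determined by their Taylor series at one point. By the Denjoy--Carleman theorem, this holds if and only if $\sum_j M_{j-1}/(jM_j)=\infty$; see \cite{BM}. The weight $M\equiv1$ gives the real-analytic functions. The Gevrey classes $M_j=(j!)^{s-1}$, $s>1$, are not quasianalytic.

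\section{Existence of the Conditioning Control}\label{sec:main}

This section states the main results. They rest on the rank theorems of Section~\ref{sec:rank}. The proofs are in Appendices~\ref{app:main} and \ref{app:fail}.

\begin{assumption}[Well-posedness]\label{ass:1}
The maps $b$ and $\sigma$ are Borel and are smooth in $x$. They and all their $x$-derivatives are locally bounded in $(t,x)$. For some $L$ and all $t,x,x'$,
\[
\langle b(t,x)-b(t,x'),x-x'\rangle\le L|x-x'|^2,\qquad \|\sigma(t,x)-\sigma(t,x')\|\le L|x-x'|.
\]
\end{assumption}

This gives a pathwise unique, nonexploding strong solution from every initial point.

\begin{assumption}[Spatial regularity]\label{ass:2}
The maps $b(t,\cdot)$ and $\sigma(t,\cdot)$ belong to $C^M$, with constants independent of $t$.
\end{assumption}

\begin{definition}
Fix times $0=t_0<\dots<t_m=T$. An \emph{admissible solution} of \eqref{eq:c} consists of a Brownian motion $W$ and a continuous adapted process $\widehat X$ on $[0,T]$, defined on some filtered probability space, with the following property. Whenever $t_i<t<t_{i+1}$, we have $\int_{t_i}^t|u_s(\widehat X_s,y)|^2ds<\infty$ a.s., and \eqref{eq:c} holds on $[t_i,t]$.
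\end{definition}

The energy may therefore blow up at the right end of each interval, as it does for the Brownian bridge.

\begin{theorem}[Conditioning by feedback]\label{thm:main}
Let Assumptions~\ref{ass:1} and \ref{ass:2} hold with $C^M$ quasianalytic. There are deterministic times $0=t_0<\dots<t_m=T$, with $m\le n+1$ and depending only on \eqref{eq:s}, such that the following hold.
\begin{enumerate}
\item[(i)] Let $0\le s\le t<T$. If $s$ and $t$ lie in the same interval $[t_i,t_{i+1})$, then $\Law(X_T\mid\F_t)\ll\Law(X_T\mid\F_s)$ a.s. Otherwise these two measures are a.s.\ mutually singular.
\item[(ii)] For every Borel $G$ there is a Borel function $u$ such that $u^\varepsilon_t\to u_t(X_t,Y)$ in $dt\otimes d\PP$-measure. The limit lies in the range of $\sigma(t,X_t)^\top$ a.e.
\item[(iii)] For almost every $y$, equation \eqref{eq:c} has an admissible solution, and every admissible solution has the law $\Law(X_{[0,T]}\mid Y=y)$.
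\end{enumerate}
\end{theorem}

\begin{remark}
The law of the state determines $\sigma u$, so (ii) says that $u$ is the control of minimum energy. The bound on $m$ is attained by $dX^i_t=\one_{\{t<s_i\}}dB^i_t$ with $0<s_1<\dots<s_n<T$.
\end{remark}

For autonomous equations, and more generally under joint regularity, there are no intermediate times.

\begin{theorem}[Strong solvability up to the terminal time]\label{thm:joint}
Let $I\supset[0,T]$ be an open interval on which Assumption~\ref{ass:1} holds. Let $b,\sigma\in C^M(I\times\R^n)$ with $C^M$ quasianalytic. Then $m=1$. For every Borel $G$, the function $u$ can be chosen so that, for almost every $y$, the admissible solution of \eqref{eq:c} is strong and pathwise unique. Moreover, almost surely,
\[
\int_0^t|u_s(\widehat X_s,y)|^2ds=O\Bigl(\log\frac1{T-t}\Bigr)\quad(t\uparrow T),\qquad \int_0^T|u_s(\widehat X_s,y)|\,ds<\infty .
\]
In particular, the conditioned process is a semimartingale on $[0,T]$.
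\end{theorem}

Outside the quasianalytic classes, one real number can record the whole path.

\begin{theorem}[Failure for smooth coefficients]\label{thm:fail}
Let $C^M$ be non-quasianalytic and let $0<\delta<1/2$. There is $f:\R^2\to\R$, with $|\partial^\beta f|\le\delta\,|\beta|!\,M_{|\beta|}$ everywhere for all $\beta$, such that
\begin{equation}\label{eq:rec}
dX^1_t=dB_t,\qquad dX^2_t=f(t,X^1_t)\,dt,\qquad X_0=0,
\end{equation}
has the following properties, both for $Y=X_T^2$ and for $Y=X_T$.
\begin{enumerate}
\item[(i)] There is an event $A\in\sigma(Y)$ with $\PP(A)\ge1-\delta$ on which $B_{[0,T]}$ is a Borel function of $Y$. Thus $\PP^y$ is a Dirac mass for a set of $y$ of probability at least $1-\delta$.
\item[(ii)] For almost every $y$ there is $s<T$ such that $X^1$ is not a $\PP^y$-semimartingale on any subinterval of $[s,T]$.
\item[(iii)] On $[0,T)\times A$, we have $|u^\varepsilon|\to\infty$ in measure.
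\end{enumerate}
\end{theorem}

Theorems~\ref{thm:main} and \ref{thm:fail} together give the threshold.

\begin{corollary}
For a weight $M$, the following are equivalent.
\begin{enumerate}
\item[(a)] The class $C^M$ is quasianalytic.
\item[(b)] For every equation satisfying Assumptions~\ref{ass:1} and \ref{ass:2} and every $G$, the regressions \eqref{eq:tw} converge in measure.
\item[(c)] For every such equation, every $G$ and almost every $y$, the conditioned process solves an equation of the form \eqref{eq:c} outside finitely many times.
\end{enumerate}
\end{corollary}

\section{Applications}

\subsection{Neural and Switched Models}\label{sec:neural}

Feedforward networks with tanh, softplus, SiLU or GELU activations are analytic and globally Lipschitz. Theorem~\ref{thm:main} therefore applies whenever $b$ and $\sigma$ are such networks, with weights that are bounded measurable functions of time. This includes masks and noise schedules that switch coordinates on and off. Theorem~\ref{thm:joint} covers the rank-deficient double-well model of \cite[Section 5.2]{AB}.

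A simple switched model is
\[
dX^1_t=\one_{\{t<T/2\}}dB_t,\qquad dX^2_t=\one_{\{t\ge T/2\}}dB_t,\qquad dX^3_t=X^1_t\,dX^2_t,\qquad X_0=0 .
\]
Its two vector fields and their bracket span $\R^3$, yet $X_T$ lies on the surface $x_3=x_1x_2$. The set that carries the law is thus not a leaf of the vector fields. Here $m=2$ and $t_1=T/2$.

\subsection{Hypoelliptic Bridges}

Let $\sigma_i$ be the columns of $\sigma$, and define vector fields on $I\times\R^n$ by
\begin{equation}\label{eq:V}
V_0=\partial_t+\Bigl(b-\frac12\sum_{i=1}^d(D_x\sigma_i)\sigma_i\Bigr)\cdot\nabla_x,\qquad V_i=\sigma_i\cdot\nabla_x .
\end{equation}

\begin{corollary}\label{cor:hor}
Let $b,\sigma$ be smooth on $I\times\R^n$ and satisfy Assumption~\ref{ass:1} there. If the Lie algebra of $V_0,\dots,V_d$ spans $\R^{1+n}$ at every point, then Theorem~\ref{thm:main}(ii)--(iii) hold with $m=1$, and so do the conclusions of Theorem~\ref{thm:joint}.
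\end{corollary}

In $\R^n$, and for almost every endpoint, this gives the semimartingale property expected in \cite{Li}. The brackets may have any length and may involve the drift.

\subsection{Causal Simulation}\label{sec:causal}

Conditioning on an event of positive probability always yields a weak solution of \eqref{eq:c} with finite energy. Under Theorem~\ref{thm:joint}, that solution is a causal function of the simulated noise. For smooth coefficients it need not be.

\begin{theorem}\label{thm:causal}
For equation \eqref{eq:rec} there is a Borel set $S\subset\R$ with $\PP(X^2_T\in S)=1/8$ such that, under $\PP(\,\cdot\mid X_T^2\in S)$, the filtration of $X$ is not generated by any Brownian motion. In particular, no strong solution of an equation \eqref{eq:c} has the conditioned law.
\end{theorem}

This example satisfies all the assumptions of \cite{AB}, with densities bounded by $8$. Quasianalyticity is therefore also the exact threshold for strong solvability.

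\section{The Rank of the Malliavin Matrix}\label{sec:rank}

Let $J_t$ be the derivative of $X_t$ with respect to $x_0$. The Malliavin matrix of $X_T$ with respect to the noise after time $s$ is
\[
\gamma_s:=J_T\Bigl(\int_s^TJ_t^{-1}\,\sigma\sigma^\top(t,X_t)\,(J_t^{-1})^{\top}dt\Bigr)J_T^\top .
\]
The criterion of Bouleau and Hirsch turns a lower bound on the rank of $\gamma_0$ into a lower bound on the dimension of the law. Conditioning needs the matching upper bound, in the strong form of a $\sigma$-finite reference measure.

\begin{theorem}[Constant rank theorem]\label{thm:rank}
Let Assumption~\ref{ass:1} hold, and suppose that $\rank\gamma_0\le r$ a.s., where $0\le r\le n$. There is a deterministic set $S\subset\R^n$, which is a countable union of compact smooth $r$-dimensional graphs, such that
\[
\PP(X_T\in\cdot\,,\ \rank\gamma_0=r)\ll\Haus^r|_S .
\]
\end{theorem}

The proof attaches a small piece of $r$-dimensional manifold to each realization of the noise. A small rotation of the noise leaves this piece exactly unchanged. Hypercontractivity then shows that only countably many pieces occur.

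\begin{theorem}[Zero-one law]\label{thm:01}
Let Assumptions~\ref{ass:1} and \ref{ass:2} hold with $C^M$ quasianalytic. For every $s<T$, the rank of $\gamma_s$ is a.s.\ equal to a constant $r(s)$. The function $r$ is nonincreasing and right-continuous.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:rank}. The times $t_1,\dots,t_{m-1}$ of Theorem~\ref{thm:main} are the jump times of $r$.

\section{Conclusion}

A diffusion with quasianalytic coefficients can be conditioned by feedback however degenerate it is, and this is true of no other Denjoy--Carleman class. Our positive results hold for almost every value of the condition and give no rate in \eqref{eq:tw}. We have not proved strong solvability for coefficients that are only measurable in time. Piecewise analytic coefficients, such as ReLU networks, are also not covered.

\section{Impact Statement}

The results are theoretical. They describe when existing guidance methods are justified and introduce no new generative capability.

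\appendix

\section{Results Used from the Literature}

Besides It\^o calculus and the local theory of rough differential equations \cite{FV}, we use the following.

\begin{enumerate}
\item[(F1)] \emph{Flows} \cite[Section 4.6]{Kun}. Suppose that the coefficients of an It\^o equation are Borel in time and are bounded together with each space derivative. Then the solution has a version that is a flow of smooth diffeomorphisms. Its space derivatives are jointly continuous and solve the differentiated equations.

\item[(F2)] \emph{Bouleau--Hirsch} \cite{BH}. Let $F\in\mathbb D^{1,2}_{\rm loc}(\R^r)$ have Malliavin matrix $\gamma_F$. Then $\PP(F\in N,\det\gamma_F>0)=0$ for every Lebesgue null set $N$.

\item[(F3)] \emph{Hypercontractivity} \cite{Nel}. Let $\omega,\omega'$ be independent Brownian motions of the same dimension and $0<\alpha<\pi/2$. For every Borel set $E$ of paths,
\[
\PP(\omega\in E,\ \omega\cos\alpha+\omega'\sin\alpha\in E)\le\PP(\omega\in E)^{2/(1+\cos\alpha)}.
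\]

\item[(F4)] \emph{Orbits} \cite{Sus}. The orbits of a family of smooth vector fields are connected immersed submanifolds. Their tangent spaces form the smallest distribution that contains the fields and is invariant under their flows.

\item[(F5)] \emph{Subelliptic estimate} (\cite{Koh}, \cite[Section 22.2]{Hor}). Suppose that the Lie algebra of $V_0,\dots,V_d$ spans $\R^p$ on an open set. Put $\mathcal A=V_0+\frac12\sum_{i\ge1}V_i^2$ and $L_j=\sum_{i\ge1}V_i^jV_i$, where $V_i^j$ is the $j$th component of $V_i$. For each compact subset $K$ there is $\epsilon>0$ such that, for all real $s$ and all $w\in C_c^\infty(K)$,
\[
\|w\|_{H^{s+\epsilon}}+\sum_j\|L_jw\|_{H^{s+\epsilon}}\le C_s\bigl(\|\mathcal Aw\|_{H^s}+\|w\|_{H^s}\bigr).
\]

\item[(F6)] \emph{Bump functions} \cite[Theorem 1.3.5]{Hor}. If $\ell_0\ge\ell_1\ge\dots>0$ is summable, there is a smooth probability density $\psi$, supported in $[0,\sum_j\ell_j]$, with $|\psi^{(j)}|\le2^j/(\ell_0\cdots\ell_j)$.

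\item[(F7)] \emph{A law with no standard extension} \cite{DFST,Sch}. There is a law $\mathfrak m$ on $\{\pm1\}^{\mathbb N}$, equivalent to fair coin tossing, with the following property. No probability space carries a sequence $(e_j)\sim\mathfrak m$ and independent atomless variables $(U_j)$ such that, for every $j$, the sign $e_j$ is a function of $(U_l)_{l\ge j}$ and
\[
\PP(e_j=1\mid U_l,\ l>j)=\PP(e_j=1\mid e_l,\ l>j).
\]
\end{enumerate}

\section{Proofs of the Theorems in Section~\ref{sec:rank}}\label{app:rank}

\subsection{Auxiliary Results}

\begin{lemma}\label{lem:flow}
Let $F_0,\dots,F_{d'}:[0,T]\times\R^p\to\R^p$ be Borel and smooth in space, with space derivatives of all orders locally bounded. Let $\beta$ be a $d'$-dimensional Brownian motion and put $\beta_t^0=t$. Suppose that $Z_t(\theta)$ is continuous in $(t,\theta)$, solves $dZ=\sum_iF_i(t,Z)\,d\beta^i$ for each Euclidean parameter $\theta$, and has a deterministic initial value that is affine in $\theta$.
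\begin{enumerate}
\item[(a)] Almost surely, $Z$ is smooth in $\theta$. Its derivatives are jointly continuous and solve the differentiated equations.
\item[(b)] If $\theta\in\R$ and $F_i(t,\cdot)\in C^M$ uniformly in $t$, then $Z_T\in C^M(\R)$ a.s.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Restrict $\theta$ to a ball. On the event $\{\sup_{t,\theta}|Z_t(\theta)|<R\}$, the field $Z$ agrees with the flow of the equation cut off outside the ball of radius $R$. Apply (F1) and let $R\to\infty$.

(b) Fix a compact interval $\Theta$ and $R>\sup_\Theta|Z_0|$. Let $\tau$ be the first time at which $\sup_\Theta|Z_t|\ge R$. Let $\|\cdot\|$ be the norm of $H^1(0,1)$. Up to constants, it dominates the supremum norm and is submultiplicative. For a smooth $\zeta:[0,1]\to\R^p$ and an integer $K\ge1$, set
\[
a_j=\frac{\|\zeta^{(j)}\|}{j!\,M_j}\one_{\{1\le j\le K\}},\qquad [\zeta]_K=|a|_*:=\Bigl(\sum_jj^2a_j^2\Bigr)^{1/2}.
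\]
We claim that there are $\delta_0\in(0,1]$ and $C$, independent of $K$ and $t$, such that
\begin{equation}\label{eq:comp}
[F_i(t,\zeta)]_K\le C[\zeta]_K\qquad\text{if }\sup|\zeta|\le R\text{ and }[\zeta]_K\le\delta_0 .
\end{equation}
Write $F=F_i(t,\cdot)$. Fa\`a di Bruno's formula is
\[
\frac{(F\circ\zeta)^{(j)}}{j!}=\sum_{l\ge1}\ \sum_{\substack{j_1+\dots+j_l=j\\ j_1,\dots,j_l\ge1}}\frac{D^lF(\zeta)}{l!}\Bigl(\frac{\zeta^{(j_1)}}{j_1!},\dots,\frac{\zeta^{(j_l)}}{j_l!}\Bigr).
\]
Since $\|\zeta'\|\le M_1$ and $M_{l+1}\le C^{l+1}M_l$, we have $\|D^lF(\zeta)\|\le C^{l}\,l!\,M_l$ for $l\ge1$. Log-convexity gives $M_jM_{j'}\le M_1M_{j+j'-1}$ for $j,j'\ge1$, and hence $M_lM_{j_1}\cdots M_{j_l}\le M_1^lM_{j_1+\dots+j_l}$. Therefore
\[
\frac{\|(F\circ\zeta)^{(j)}\|}{j!\,M_j}\le\sum_{l\ge1}C_1^l\,(a^{*l})_j\qquad(1\le j\le K),
\]
where $a^{*l}$ is a convolution power. We have $|a|_{\ell^1}\le2|a|_*$, so Young's inequality gives
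\[
|a*a'|_*\le|a|_*|a'|_{\ell^1}+|a|_{\ell^1}|a'|_*\le4|a|_*|a'|_* .
\]
Summing a geometric series proves \eqref{eq:comp} with $\delta_0=\min\{1,1/(8C_1)\}$.

Divide $\Theta$ into intervals of a small length $\eta$. For one of them, say $[\theta_0,\theta_0+\eta]$, put $\zeta_t(v)=Z_t(\theta_0+\eta v)$. Then $[\zeta_0]_K\le C\eta<\delta_0$. Let $\rho=\tau\wedge\inf\{t:[\zeta_t]_K\ge\delta_0\}$. Apply It\^o's isometry to each differentiated equation, integrate in $v$, and sum with the weights that define $[\cdot]_K^2$. By \eqref{eq:comp},
\[
\E[\zeta_{t\wedge\rho}]_K^2\le C\eta^2+C\int_0^t\E[\zeta_{s\wedge\rho}]_K^2\,ds,
\]
with $C$ independent of $K$, $\eta$ and $\theta_0$. The inequalities of Gronwall and Markov give
\[
\PP\Bigl(\sup_{t\le T\wedge\tau}[\zeta_t]_K\ge\delta_0\Bigr)\le C\eta^2 .
\]
These events increase with $K$. Their union over all $K$ and over the $|\Theta|/\eta$ intervals therefore has probability at most $C\eta$. On the rest of $\{\tau>T\}$ we have $\sup_\Theta|\partial_\theta^jZ_T|\le C\eta^{-j}j!\,M_j$ for all $j\ge1$. Let $\eta\to0$, then $R\to\infty$, and exhaust $\R$ by intervals $\Theta$.
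\end{proof}

Let $B^{(1)},\dots,B^{(\ell)}$ be independent copies of $B$. For $e\in\R^\ell$ put $B^e=\sum_je_jB^{(j)}$, and let $X^{x,e}$ solve \eqref{eq:s} from $x$ with $B^e$ in place of $B$. We omit $x$ when $x=x_0$.

\begin{lemma}\label{lem:gauss}
Under Assumption~\ref{ass:1}, $X^{x,e}$ has a version that is smooth in $(x,e)$, with jointly continuous derivatives. Let $e,e^1,\dots,e^l$ be orthonormal. Given $B^e$, the directional derivatives $\partial_{e^j}X^e_T$ are independent centered Gaussian vectors with covariance $\gamma_0(B^e)$.
\end{lemma}

\begin{proof}
It\^o's formula, Assumption~\ref{ass:1}, and the Burkholder--Davis--Gundy and Gronwall inequalities bound all moments of $\sup_t|X_t^{x,e}|$ on bounded parameter sets. On such sets, and for every $q\ge2$, the same argument gives
\[
\E\sup_t|X^{x,e}_t-X^{x',e'}_t|^q\le C_q(|x-x'|+|e-e'|)^q .
\]
Kolmogorov's criterion provides a jointly continuous version. Lemma~\ref{lem:flow}(a) then applies, with $e$ as an additional constant coordinate.

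The derivative $\xi=\partial_{e^j}X^e$ starts from $0$ and solves the linearized equation with the forcing term $\sigma(t,X^e_t)\,dB^{e^j}_t$. The Brownian motions $B^e,B^{e^1},\dots,B^{e^l}$ are independent, so variation of constants has no correction term:
\[
\xi_T=J_T\int_0^TJ_t^{-1}\sigma(t,X_t^e)\,dB_t^{e^j}.
\]
Here $J$ and $X^e$ are functionals of $B^e$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

If $r=0$, then $\sigma(t,X_t)=0$ a.e. Hence $X$ is deterministic and we take $S=\{X_T\}$. Let $r\ge1$.

\emph{Step 1: a finite-dimensional family.} Let $\omega=(B^{(0)},\dots,B^{(r)})$ consist of independent copies of $B$, with $B^{(0)}=B$. For $\theta\in\R^r$ put
\[
\hat\theta=\frac{(1,\theta)}{\sqrt{1+|\theta|^2}},\qquad \Phi_\omega(\theta)=X_T^{\hat\theta}.
\]
By Lemma~\ref{lem:gauss}, $\Phi_\omega$ is a smooth map that depends measurably on $\omega$, and $\Phi_\omega(0)=X_T$. Given $B$, the $r$ columns of $D\Phi_\omega(0)$ are independent centered Gaussian vectors with covariance $\gamma_0$. Hence $\rank D\Phi_\omega(0)=r$ a.s.\ on $\{\rank\gamma_0=r\}$.

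Let $\omega'$ be an independent copy of $\omega$, and let $\omega^\alpha=\omega\cos\alpha+\omega'\sin\alpha$. Using the $2r+2$ Brownian motions $(\omega,\omega')$, define the smooth map
\[
\Psi(\alpha,\theta)=X_T^{e(\alpha,\theta)},\qquad e(\alpha,\theta)=(\hat\theta\cos\alpha,\hat\theta\sin\alpha).
\]
Pathwise uniqueness gives $\Psi(\alpha,\cdot)=\Phi_{\omega^\alpha}$ a.s.\ for each $\alpha$. The vector $e(\alpha,\theta)$ has unit length, so its partial derivatives are orthogonal to it. By Lemma~\ref{lem:gauss}, at a fixed $(\alpha,\theta)$ all partial derivatives of $\Psi$ lie a.s.\ in the range of $\gamma_0(B^{e(\alpha,\theta)})$. Applying this on a countable dense set and using continuity, we obtain
\begin{equation}\label{eq:rk}
\rank D\Psi\le r\quad\text{everywhere, a.s.}
\end{equation}

\emph{Step 2: local graphs.} A \emph{chart} is a quadruple $c=(\pi,A,\varrho,U)$. Here $\pi:\R^n\to\R^r$ is a coordinate projection, $A$ is an invertible rational $r\times r$ matrix, $\varrho>0$ is rational, and $U\subset\R^r$ is a closed ball with rational center and radius. We say that $\phi\in C^1(\R^r;\R^n)$ \emph{fits} $c$ if
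\[
\sup_{|\theta|\le\varrho}\|\mathrm{Id}-A\,D(\pi\phi)(\theta)\|<\frac12,\qquad \sup_{w\in U}|A(w-\pi\phi(0))|<\frac\varrho2,\qquad \pi\phi(0)\in\operatorname{int}U .
\]
This condition is open, and every $\phi$ with $\rank D\phi(0)=r$ fits some chart.

If $\phi$ fits $c$ and $w\in U$, then $\theta\mapsto\theta+A(w-\pi\phi(\theta))$ is a contraction of $\{|\theta|\le\varrho\}$ into its interior. Let $\theta_\phi(w)$ be its fixed point, and put
\[
\Gamma_c(\phi)=\phi\circ\theta_\phi\in C(U;\R^n).
\]
Then $\pi\Gamma_c(\phi)(w)=w$, so the image of $\Gamma_c(\phi)$ is a graph over $U$. This graph contains $\phi(0)$. The map $\Gamma_c$ is continuous. If $\phi$ is smooth and depends smoothly on a parameter, so does $\Gamma_c(\phi)$, by the implicit function theorem.

\emph{Step 3: the graph does not move.} Suppose that $\Phi_\omega$ fits $c$. Let $\alpha_0>0$ be the first positive $\alpha$ at which $\Psi(\alpha,\cdot)$ does not fit $c$. For $0\le\alpha<\alpha_0$ put $g(\alpha,w)=\Gamma_c(\Psi(\alpha,\cdot))(w)$. The map $g$ factors smoothly through $\Psi$, so $\rank Dg\le r$ by \eqref{eq:rk}. Since $\pi g=w$, the $r$ vectors $\partial_{w_j}g$ are linearly independent. Thus $\partial_\alpha g=\sum_j\lambda_j\partial_{w_j}g$ for some $\lambda\in\R^r$. Applying $\pi$ gives $\lambda=0$. Consequently, for each $\alpha>0$,
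\begin{equation}\label{eq:still}
\Gamma_c(\Phi_{\omega^\alpha})=\Gamma_c(\Phi_\omega)\quad\text{a.s.\ on }\{\Phi_\omega\text{ fits }c,\ \alpha<\alpha_0\}.
\end{equation}

\emph{Step 4: only countably many graphs occur.} Let $\nu_c$ be the law of $\Gamma_c(\Phi_\omega)$ on the event that $\Phi_\omega$ fits $c$. Let $E$ be the set of $\omega$ such that $\Phi_\omega$ fits $c$ and $\Gamma_c(\Phi_\omega)$ is not an atom of $\nu_c$. For any $N$, divide the complement of the atoms into $N$ Borel sets of $\nu_c$-measure at most $1/N$. Their preimages $E_1,\dots,E_N$ partition $E$. By \eqref{eq:still} and (F3), for $0<\alpha<\pi/2$,
\[
\PP(\omega\in E,\ \alpha<\alpha_0)\le\sum_{j=1}^N\PP(\omega\in E_j,\ \omega^\alpha\in E_j)\le N^{1-2/(1+\cos\alpha)} .
\]
The exponent is negative. Let $N\to\infty$ and then $\alpha\to0$. This gives $\PP(E)=0$.

Let $S$ be the union of the graphs $g(U)$ over all charts $c$ and all atoms $g$ of $\nu_c$. The union is countable, and $X_T\in S$ a.s.\ on $\{\rank\gamma_0=r\}$.

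\emph{Step 5: absolute continuity.} Cutting off the coefficients shows that $X_T\in\mathbb D^{1,2}_{\rm loc}$, with Malliavin matrix $\gamma_0$. On $\{\rank\gamma_0=r\}$, some coordinate projection $\pi$ satisfies $\det(\pi\gamma_0\pi^\top)>0$. If $\Haus^r(N)=0$, then each $\pi(N)$ is Lebesgue null. By (F2), $\PP(X_T\in N,\rank\gamma_0=r)=0$. \qed

\subsection{Proof of Theorem~\ref{thm:01}}

Fix $s$. Drive \eqref{eq:s} by $B^\alpha=B\cos\alpha+B'\sin\alpha$, where $B'$ is an independent copy of $B$. The matrix $H=J^{-1}$ solves
\[
dH=-H\Bigl(D_xb-\sum_i(D_x\sigma_i)^2\Bigr)dt-\sum_iH\,D_x\sigma_i\,dB^{\alpha,i}.
\]
Define $Q$ by $Q_0=0$ and $dQ=\one_{\{t\ge s\}}H\sigma\sigma^\top H^\top dt$. Then $\rank Q_T(\alpha)=\rank\gamma_s(B^\alpha)$.

The process $Z=(\alpha,X,H,Q)$ is continuous in $(t,\alpha)$ by Lemma~\ref{lem:gauss}. It solves an equation driven by $(B,B')$ whose coefficients are $C^M$ in space, uniformly in time. By Lemma~\ref{lem:flow}(b), every minor of $Q_T(\alpha)$ is a.s.\ a $C^M$ function of $\alpha$. All derivatives of a smooth function vanish at an accumulation point of its zeros. By quasianalyticity, each minor therefore vanishes identically or has a discrete zero set. Hence, a.s., $\rank Q_T(\alpha)$ is constant outside a countable set of $\alpha$.

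By Fubini's theorem, there is a deterministic $\alpha$ with $\rank\gamma_s(B^\alpha)=\rank\gamma_s(B^{\alpha+\pi/2})$ a.s. These two variables are independent copies of $\rank\gamma_s$, which must therefore be constant.

Finally, $s\mapsto\gamma_s$ is continuous and nonincreasing in the order of symmetric matrices. Its rank is thus nonincreasing and lower semicontinuous, and so it is right-continuous. \qed

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:joint}}\label{app:main}

\subsection{From Absolute Continuity to a Control}

The construction of the drift in the next lemma follows \cite{Jac,FI}.

\begin{lemma}\label{lem:control}
Let Assumption~\ref{ass:1} hold, and let $0=t_0<\dots<t_m=T$. Suppose that $\Law(Y\mid\F_t)\ll\Law(Y\mid\F_{t_i})$ a.s.\ whenever $t_i\le t<t_{i+1}$. Then the conclusions of Theorem~\ref{thm:main}(ii)--(iii) hold for $Y$, and (iii) holds for every Borel version of $u$.
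\end{lemma}

\begin{proof}
\emph{The drift.} Fix $s=t_i$ and $t'\in(s,t_{i+1})$. On $\Omega\times\R^k$, let $\bar\PP$ be the law of $(B,Y)$ and let
\[
\bar\QQ(d\omega,dy)=\PP(d\omega)\,\Law(Y\mid\F_s)(\omega,dy).
\]
By hypothesis, $\bar\PP\ll\bar\QQ$ on $\F_{t'}\otimes\mathcal B(\R^k)$. Under $\bar\QQ$, the increments of $B$ after $s$ form a Brownian motion independent of $\F_s\otimes\mathcal B(\R^k)$. The density process therefore has the form $D_t=1+\int_s^t\langle\xi,dB\rangle$, and $\inf_{[s,t']}D>0$ $\bar\PP$-a.s. Put $v=\xi/D$. Then $\int_s^{t'}|v|^2dt<\infty$ a.s., and by Girsanov's theorem $dW=dB-v\,dt$ defines a $(\G_t)$-Brownian motion on $[s,t']$.

These drifts are consistent in $t'$. Extend $W$ by continuity to each $t_{i+1}$ and concatenate. This gives a $(\G_t)$-Brownian motion on $[0,T]$ such that $dX=(b+\sigma v)\,dt+\sigma\,dW$ on every $[t_i,t_{i+1})$.

\emph{The Tweedie formula.} Given $X_t$, the pair formed by $Y$ and the increments of $B$ after $t$ is independent of $\F_t$. We may thus condition on $\G_t$ in \eqref{eq:tw}. Let
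\[
\tau=t'\wedge\inf\Bigl\{t\ge s:\int_s^t|v_q|^2dq\ge K\Bigr\},\qquad \bar v_t=v_t\one_{\{t<\tau\}} .
\]
For $\varepsilon<T-t'$, on $\{s\le t<\tau\}$,
\[
u_t^\varepsilon-v_t=\E\Bigl[\frac1\varepsilon\int_t^{t+\varepsilon}(\bar v_q-\bar v_t)\,dq+\frac{B_{t+\varepsilon}-B_\tau}{\varepsilon}\one_{\{t<\tau<t+\varepsilon\}}\Bigm|\G_t\Bigr].
\]
The first term tends to $0$ in $L^1(dt\otimes d\PP)$, by continuity of translations. The $L^1$ norm of the second is at most $\E\sup_{|q-q'|\le\varepsilon}|B_q-B_{q'}|$, which also tends to $0$. Let $K\to\infty$ and $t'\uparrow t_{i+1}$. Then $u^\varepsilon\to v$ in measure. Each $u^\varepsilon$ is a Borel function of $(t,X_t,Y)$, so $v_t=u_t(X_t,Y)$ a.e.\ for some Borel $u$.

Let $\Pi_q$ be the orthogonal projection onto $\ker\sigma(q,X_q)$. Replacing $dB_q$ by $(\mathrm{Id}-2\Pi_q)\,dB_q$ for $q>t$ gives a Brownian motion that drives the same $X$. By pathwise uniqueness the joint law with $X$ is unchanged, while $\int_t^{t+\varepsilon}\Pi\,dB$ changes sign. Hence $\E[\int_t^{t+\varepsilon}\Pi\,dB\mid\G_t]=0$. The preceding argument, applied to $\int\Pi\,dB$, gives $\Pi v=0$. This proves (ii).

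\emph{Existence.} The variable $Y$ is $\G_0$-measurable. For almost every $y$, the process $W$ therefore remains a Brownian motion under $\PP^y$. The equation also holds under $\PP^y$, because its stochastic integral is an almost sure limit of elementary integrals. So $(X,W)$ is an admissible solution under $\PP^y$.

\emph{Uniqueness.} Let $(\widehat X,W)$ be any admissible solution, and suppose that the law of $\widehat X$ on $[0,t_i]$ is known. Define $\tau$ as above, with $u_q(\widehat X_q,y)$ in place of $v_q$, and put $d\widehat B=dW+\one_{\{t<\tau\}}u\,dt$ after $t_i$. By Novikov's criterion, $\widehat B$ is a Brownian motion under an equivalent measure that leaves the past up to $t_i$ unchanged. Until $\tau$, the process $\widehat X$ is the strong solution of \eqref{eq:s} started from $\widehat X_{t_i}$ and driven by $\widehat B$. The density of the original measure is
\[
\exp\Bigl(\int_{t_i}^\tau\langle u,d\widehat B\rangle-\frac12\int_{t_i}^\tau|u|^2dt\Bigr),
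\]
which is a functional of $(\widehat X_{t_i},\widehat B)$. The law of $\widehat X_{\cdot\wedge\tau}$ is therefore determined. Let $K\to\infty$ and $t'\uparrow t_{i+1}$, use continuity at $t_{i+1}$, and induct on $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The function $r$ of Theorem~\ref{thm:01} takes values in $\{0,\dots,n\}$. Its level sets are therefore intervals $[t_i,t_{i+1})$, and there are at most $n+1$ of them.

Put $\mu_s=\Law(X_T\mid\F_s)$. The matrix $\gamma_s$ is the Malliavin matrix of the equation restarted from $(s,X_s)$. For $\Law(X_s)$-a.e.\ $x$, the equation restarted from $(s,x)$ thus has a Malliavin matrix of rank $r(s)$ a.s. By Theorem~\ref{thm:rank}, almost surely $\mu_s\ll\Haus^{r(s)}$, and $\mu_s$ is carried by a set of $\sigma$-finite $\Haus^{r(s)}$-measure. The same holds at time $t$.

If $r(t)<r(s)$, the set that carries $\mu_t$ is $\Haus^{r(s)}$-null. Hence $\mu_t\perp\mu_s$.

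Suppose that $r(t)=r(s)=r$, and condition on a typical value $X_s=x$. Then $\mu_s$ is deterministic. By the Radon--Nikodym theorem it is equivalent to $\Haus^r|_{S'}$ for some Borel set $S'$. Since $\E[\mu_t(S')\mid X_s=x]=\mu_s(S')=1$, the measure $\mu_t$ is a.s.\ carried by $S'$. It also satisfies $\mu_t\ll\Haus^r$. Therefore $\mu_t\ll\mu_s$, which proves (i).

Absolute continuity is preserved by taking images under $G$. Lemma~\ref{lem:control} now gives (ii) and (iii). \qed

\subsection{Proofs of Theorem~\ref{thm:joint} and Corollary~\ref{cor:hor}}

Let $\mathfrak g$ be the Lie algebra generated by the fields \eqref{eq:V}, and let $\OO$ be their orbit through $z_0=(0,x_0)$, with its manifold topology. Put $\OO_-=\OO\cap\{t<T\}$ and $Z_t=(t,X_t)$.

\emph{Step 1: H\"ormander's condition holds on $\OO$.} This is Nagano's argument \cite{Nag}. Let $V$ be one of the $V_i$, let $V'\in\mathfrak g$, and let $\xi\perp\mathfrak g(z)$. Solutions of $C^M$ ordinary differential equations are $C^M$ \cite{Kom}, so the function
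\[
s\mapsto\bigl\langle\xi,(De^{sV}(z))^{-1}V'(e^{sV}z)\bigr\rangle
\]
belongs to $C^M$. Its derivatives at $0$ are $\langle\xi,\mathrm{ad}_V^jV'(z)\rangle=0$, so it vanishes identically. The flows therefore preserve the distribution $\mathfrak g(\cdot)$, and (F4) gives $T_z\OO=\mathfrak g(z)$.

Quasianalyticity is not used in the remaining steps. Under the hypothesis of Corollary~\ref{cor:hor}, the identity $T_z\OO=\mathfrak g(z)$ is immediate, so those steps also prove the corollary.

\emph{Step 2: paths stay in $\OO$.} Let $\beta$ be a continuous semimartingale, and let $Z$ solve $dZ=V_0\,dt+\sum_iV_i\circ d\beta^i$ from $z_0$ on a compact time interval. Almost surely, $Z$ solves the rough differential equation driven by the Stratonovich lift of $(t,\beta)$ \cite[Chapter 17]{FV}. Fix such a path and any time $s$. The fields are tangent to the orbit through $Z_s$. We can thus solve the rough equation in a chart of that orbit, forward and backward from $s$, for a short time. By the chain rule and uniqueness, this solution equals $Z$ near $s$. Hence the orbit containing $Z_s$ is locally constant in $s$. It follows that $Z$ stays in $\OO$ and is continuous in the topology of $\OO$.

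\emph{Step 3: an interior estimate.} Call a smooth function $h$ on an open subset of $\OO$ \emph{harmonic} if $\mathcal Ah=0$, with $\mathcal A$ as in (F5). Fix a compact subset of a chart and a multi-index $\alpha$. We claim that there are $C,\kappa$ such that
\begin{equation}\label{eq:mv}
|\partial^\alpha h(z)|\le C\varrho^{-\kappa}\int_{\{|z'-z|<\varrho\}}|h(z')|\,dz'
\end{equation}
whenever $\varrho\le1$, the ball lies in that compact set, and $h$ is harmonic in the ball.

Write $N_s(w)=\|w\|_{H^s}+\sum_j\|L_jw\|_{H^s}$. Let $\chi,\chi'$ be cutoffs in the ball, obtained by scaling fixed cutoffs by $\varrho$, with $\chi'=1$ near the support of $\chi$. Then
\[
\mathcal A(\chi h)=\sum_j(\partial_j\chi)L_j(\chi'h)+(\mathcal A\chi)\chi'h .
\]
Multiplication by $\varphi$ has norm at most $C\|\varphi\|_{C^l}$ on $H^s$ for an integer $l\ge|s|$. So (F5) gives $N_{s+\epsilon}(\chi h)\le C\varrho^{-l-2}N_s(\chi'h)$. For $s=-\dim\OO-2$ we have $N_s(\chi'h)\le C\|\chi' h\|_{L^1}$. Finitely many iterations and Sobolev's embedding prove \eqref{eq:mv}.

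In particular, bounded pointwise limits of harmonic functions are harmonic. Let $g\in C_c^\infty(\R^n)$. If the coefficients are cut off outside a large ball, then $z\mapsto\E_z\,g(X_T)$ is smooth and solves the backward equation. Removing the cutoff shows that this function is harmonic on $\OO_-$ for the original equation. The monotone class theorem extends this to every bounded Borel $g$.

\emph{Step 4: a smooth likelihood.} Let $\nu=\Law(Y)$, and let $C_j(y)$ be the dyadic cube of generation $j$ that contains $y$. Set
\[
h_j(z;y)=\PP_z\bigl(Y\in C_j(y)\bigr)/\nu(C_j(y)),\qquad z\in\OO_- .
\]
Let $\lambda$ be a probability measure on $\OO$ with a positive continuous density. Under $\nu$, the sequences $h_j(z;\cdot)$ and $\int_{\OO_-}h_j(z;\cdot)\,\lambda(dz)$ are nonnegative supermartingales. For almost every $y$, the integrals are therefore bounded, and $h_j(z;y)$ converges for all $z$ in a countable dense set. By \eqref{eq:mv}, $h_j(\cdot;y)$ converges locally uniformly, with all derivatives, to a harmonic function $h=h(\cdot;y)\ge0$. We have $h(z_0)=1$, and $\int_{\OO_-}h\,d\lambda<\infty$ by Fatou's lemma.

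Exhaust $\OO$ by relatively compact open sets, and let $\tau_l$ be the exit times of $Z$ from them. Take a rational $t<T$ and an event $E$ from a countable algebra that generates $\sigma(B_s:s\le t)$. By the Markov property,
\[
\PP\bigl(E,\ \tau_l>t\mid Y\in C_j(y)\bigr)=\E\bigl[h_j(Z_t;y);\,E,\ \tau_l>t\bigr].
\]
For almost every $y$, the left side tends to $\PP^y(E,\tau_l>t)$ as $j\to\infty$. By Step 2, for almost every $y$, the path $Z_{[0,T]}$ lies in a compact subset of $\OO$, both $\PP$-a.s.\ and $\PP^y$-a.s. Letting $j\to\infty$ and then $l\to\infty$ shows that $\PP^y$ has density $h(Z_t;y)$ with respect to $\PP$ up to time $t$.

It follows that $\Law(Y\mid\F_t)\ll\nu$ a.s.\ for all $t<T$. Taking $Y=X_T$ gives $m=1$. Lemma~\ref{lem:control} applies on the single interval $[0,T)$. By It\^o's formula and Girsanov's theorem, a version of the control is $u^i=V_i\log h(\cdot;y)$ on $\OO_-\cap\{h>0\}$, extended by zero elsewhere. It is Borel because $\OO$ is $\sigma$-compact.

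\emph{Step 5: strong solvability.} Let $\widehat X$ be an admissible solution. By Step 2, with $\beta=W+\int u\,dt$, the path $(t,\widehat X_t)_{t<T}$ is continuous in $\OO$. By Lemma~\ref{lem:control} it has the conditioned law, so it stays in $\{h>0\}$. On this manifold it solves an SDE with the smooth fields $V_0+\sum_i(V_i\log h)V_i$ and $V_1,\dots,V_d$. Such an equation has a unique maximal solution, and that solution is strong. Continuity determines $\widehat X_T$.

\emph{Step 6: the energy.} Let $K\subset\OO$ be compact. The time coordinate is Lipschitz in finitely many charts that cover $K$. Apply \eqref{eq:mv} with $\varrho$ a small multiple of $T-t$, and use $\int_{\OO_-}h\,d\lambda<\infty$. This gives $h(t,x)\le C(T-t)^{-\kappa}$ on $K\cap\OO_-$. Hence, $\PP^y$-a.s., with path-dependent constants,
\[
\int_0^t\langle u,dW\rangle+\frac12\int_0^t|u|^2ds=\log h(Z_t)\le C+\kappa\log\frac1{T-t}.
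\]
If the energy diverges as $t\uparrow T$, the first term is $o(\int_0^t|u|^2ds)$ by the strong law for continuous local martingales. The logarithmic bound follows. By the Cauchy--Schwarz inequality, the integral of $|u|$ over $[T-2^{-j},T-2^{-j-1}]$ is then $O(\sqrt j\,2^{-j/2})$, which is summable. \qed

\section{Proofs of Theorems~\ref{thm:fail} and \ref{thm:causal}}\label{app:fail}

\subsection{Recording a Path in One Number}

\begin{proposition}\label{prop:rec}
Let $C^M$ be non-quasianalytic, let $\delta>0$, and let $B$ be a real Brownian motion. There is $f$ with $|\partial^\beta f|\le\delta|\beta|!M_{|\beta|}$ such that $R_t=\int_0^tf(q,B_q)\,dq$ has the following property. For each rational $s\in[0,T)$ there are a compact set $K_s\subset\R$ and a Borel map $\Lambda_s:K_s\to C[s,T]$ such that
\[
B_{[s,T]}=\Lambda_s(R_T-R_s)\quad\text{a.s.\ on }A_s:=\{R_T-R_s\in K_s\}.
\]
Moreover, $\PP(A_0)\ge1-\delta$ and $\PP(\bigcup_sA_s)=1$.
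\end{proposition}

\begin{proof}
\emph{Gates.} Apply (F6) with $\ell_0=\eta$ and $\ell_j=\min\{\eta,2M_{j-1}/(jM_j)\}$. The sum of the $\ell_j$ tends to $0$ with $\eta$. Every interval therefore supports a smooth probability density $\psi$ with $|\psi^{(j)}|\le C\,j!\,M_j$ for all $j$.

Choose a dense sequence $(q_j,x_j)_{j\ge1}$ in $(0,T)\times\R$, and let $\epsilon_j=\one_{\{B_{q_j}>x_j\}}$. Choose compact intervals $I_j\subset(0,T)$ around $q_j$, with lengths tending to $0$, and numbers $\eta_j>0$, such that
\[
N_j=\{|B_q-x_j|\le\eta_j\text{ for some }q\in I_j\}
\]
has probability at most $\delta2^{-j}$. Let $\psi_j$ be a density as above, supported in $I_j$. Let $\chi_j$ be the distribution function of such a density supported in $[x_j-\eta_j,x_j+\eta_j]$. Outside $N_j$, we have $\chi_j(B_q)=\epsilon_j$ for all $q\in I_j$.

Since $M_lM_{l'}\le M_{l+l'}$, the derivatives of $\psi_j(t)\chi_j(x)$ are bounded by $C_j|\beta|!M_{|\beta|}$. Choose $c_j>0$ with $c_{j+1}\le c_j/10$ and $\sum_j2c_jC_j\le\delta$. For any $a_j\in[c_j,2c_j]$, the function
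\[
f(t,x)=\sum_ja_j\psi_j(t)\chi_j(x)
\]
satisfies the required bounds.

Fix a rational $s$, and put
\[
w_j=\int_s^T\psi_j(q)\,dq,\qquad \xi_j=\int_s^T\psi_j(q)\chi_j(B_q)\,dq,\qquad K_s=\Bigl\{\sum_ja_jw_je_j:\ e\in\{0,1\}^{\mathbb N}\Bigr\}.
\]
Then $R_T-R_s=\sum_ja_j\xi_j$. We have $\xi_j=w_j\epsilon_j$ unless $N_j$ occurs and $I_j$ meets $[s,T]$. Hence $\PP(A_0)\ge1-\delta$. Almost surely only finitely many $N_j$ occur, and then $A_s$ holds for all rational $s$ close to $T$.

\emph{Choice of the amplitudes.} Let the $a_j$ be independent and uniform on $[c_j,2c_j]$. Fix any $\xi\in[0,1]^{\mathbb N}$. We claim that, for almost every $a$ and all $e\in\{0,1\}^{\mathbb N}$,
\begin{equation}\label{eq:gen}
\sum_ja_j\xi_j=\sum_ja_jw_je_j\quad\Longrightarrow\quad\xi_j=w_je_j\text{ for all }j .
\end{equation}
Fix an index $l$ and a value of $e_l$ with $\xi_l\ne w_le_l$. The equality in \eqref{eq:gen} places $a_l(\xi_l-w_le_l)$ in the set
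\[
\Bigl\{\sum_{j\ne l}a_j(w_je_j-\xi_j):\ e_j\in\{0,1\}\Bigr\}.
\]
This set does not depend on $a_l$. For every $N$ it is covered by $2^N$ intervals of length $O(10^{-N})$, so it is Lebesgue null. There are countably many pairs $(l,e_l)$, and the claim follows.

The set of pairs $(a,\xi)$ that violate \eqref{eq:gen} is $\sigma$-compact, and our random sequence $\xi$ does not depend on $a$. By Fubini's theorem we can fix $a$ so that \eqref{eq:gen} holds a.s., for all rational $s$.

\emph{Decoding.} For $z\in K_s$, let $e(z)$ be the lexicographically smallest sequence that represents $z$. This is a Borel function of $z$. Let $z=R_T-R_s$. By \eqref{eq:gen}, a.s.\ on $A_s$ we have $e_j(z)=\epsilon_j$ for all but finitely many $j$ with $I_j\subset(s,T)$. The points $(q_j,x_j)$ are dense and $B$ is continuous. So for $t\in[s,T]$,
\[
B_t=\lim_{N\to\infty}\sup\bigl\{x_j:\ j\ge N,\ I_j\subset(s,T),\ |q_j-t|<1/N,\ e_j(z)=1\bigr\}.
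\]
Define $\Lambda_s(z)$ by this formula at rational $t$, extended by continuity. Put $\Lambda_s(z)=0$ if there is no continuous extension.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}

Take $f$ from Proposition~\ref{prop:rec}, so that $X=(B,R)$, and let $A=A_0$. This gives (i). On $A$, we have $u^\varepsilon_t=(B_{t+\varepsilon}-B_t)/\varepsilon$ for $t\le T-\varepsilon$, which gives (iii).

For almost every $y$, the following hold $\PP^y$-a.s.: $R_T$ is constant, the identities of Proposition~\ref{prop:rec} are valid, some $A_s$ occurs, and $B$ has infinite variation on every interval. Choose $s$ with $\PP^y(A_s)>0$. Under $\PP^y$, both $A_s$ and $\one_{A_s}B_{[s,T]}$ are determined by the path up to time $s$.

Let $(q_l)$ be a partition of a subinterval of $[s,T]$. Then
\[
\one_{A_s}\sum_l|B_{q_{l+1}}-B_{q_l}|=\int H\,dB,\qquad H=\one_{A_s}\sum_l\operatorname{sign}(B_{q_{l+1}}-B_{q_l})\one_{(q_l,q_{l+1}]}.
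\]
Under $\PP^y$, the process $H$ is elementary predictable and $|H|\le1$. If $B$ were a semimartingale on the subinterval, these integrals would be bounded in probability. But they tend to infinity on $A_s$ as the mesh tends to $0$. This proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:causal}}

\emph{Step 1: the terminal event.} For $j\ge1$ let $s_j=2^{-j}T$ and $e_j=\operatorname{sign}(B_{s_j}-B_{s_{j+1}})$. Let $D$ be the density of the law $\mathfrak m$ in (F7) with respect to fair coin tossing, and let $d\QQ=D(e)\,d\PP$. Under $\QQ$, the sequence $e$ has law $\mathfrak m$. Since $e_1,\dots,e_j$ are $\PP$-independent of $\F_{s_{j+1}}$, Bayes' formula gives
\begin{equation}\label{eq:imm}
\QQ(e_j=1\mid\F_{s_{j+1}})=\QQ(e_j=1\mid e_l,\ l>j).
\end{equation}
Let $A=A_0$. Define the continuous martingales $L_t=\E[D(e)\mid\F_t]$ and $N_t=\PP(A\mid\F_t)$, and the time
\[
\rho=s_1\wedge\inf\{t:\ L_t\ge2\text{ or }N_t\le1/2\}.
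\]
Since $L_0=1$ and $N_0>1/2$, we have $\rho>0$ a.s. The time $\rho$ is predictable, so after a change on a null set it is a stopping time of the raw filtration.

Given $\F_\rho$, the variable $B_T$ has no atoms. The function $x\mapsto\PP(A,\,B_T\le x\mid\F_\rho)$ thus increases continuously from $0$ to $N_\rho\ge1/2$. Let $x^*$ be the smallest point at which it equals $L_\rho/8\in(0,1/4]$, and let $E=A\cap\{B_T\le x^*\}$. Then $\PP(E\mid\F_\rho)=L_\rho/8$. Hence $\PP(E)=1/8$, and $\PP':=\PP(\,\cdot\mid E)$ agrees with $\QQ$ on $\F_\rho$.

On $A$ we have $B=\Lambda_0(X_T^2)$. Since $E\subset A$, there is a Borel set $S\subset K_0$ with $E=\{X^2_T\in S\}$ a.s.

\emph{Step 2: the filtration.} The processes $X$ and $B$ generate the same filtration. Suppose that under $\PP'$ it is generated by a Brownian motion $W$. Adjoin independent uniform variables $\vartheta_j$, $j\ge1$. Let $U_j$ consist of $\vartheta_j$ and the increments of $W$ on $[s_{j+1},s_j]$. The $U_j$ are independent and atomless.

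Define $\widetilde B=B$ on $[0,\rho]$. There are finitely many $j$ with $s_j>\rho$. Taking them in decreasing order, use $\vartheta_j$ to sample $\widetilde B$ on $[\rho\vee s_{j+1},s_j]$ from the $\QQ$-conditional law given the path constructed so far. Since $\PP'=\QQ$ on $\F_\rho$, the path $\widetilde B$ has law $\QQ$ on $[0,s_1]$. Its restriction to $[0,s_j]$ is a function of $(U_l)_{l\ge j}$.

Let $\tilde e$ be the sign sequence of $\widetilde B$. We claim that
\[
\PP'(\tilde e_j=1\mid U_l,\ l>j)=\PP'(\tilde e_j=1\mid\widetilde B_{[0,s_{j+1}]}).
\]
The event $\{\rho\le s_{j+1}\}$ belongs to both conditioning $\sigma$-fields, because $\rho(\widetilde B)=\rho(B)$. On this event the identity holds by construction. On its complement, $\widetilde B=B$ up to time $s_{j+1}$, and $\tilde e_j$ is a function of $(B,\vartheta_j)$. The conditioning on the left is on $B_{[0,s_{j+1}]}$ and $(\vartheta_l)_{l>j}$, and the latter variables are independent of $(B,\vartheta_j)$. This proves the claim. By \eqref{eq:imm}, the sequences $\tilde e$ and $U$ contradict (F7).

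Finally, suppose that a strong solution $\widehat X$ of \eqref{eq:c} has the conditioned law. Then $W_t=\widehat X^1_t-\int_0^tu_s(\widehat X_s,y)\,ds$ is adapted to $\widehat X$. So $\widehat X$ and $W$ generate the same filtration, which we have just excluded. \qed

\end{document}
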